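# Sharp limits on hindsight for counterfactuals under centering and the biconditional identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of conjoined and iterated conditionals of Sanfilippo, Pfeifer, Over and Gilio, a counterfactual is insensitive to the actual facts: $\mathbb P[(C|A)|B]=P(C|A)$ whenever $B$ excludes $A$. We determine how far this can be changed by adopting another conjunction. We fix a strictly positive probability and admit every Boolean model in which conditional events have their conditional probabilities and $(A|B)\wedge(B|A)=AB|(A\vee B)$. We give the sharp bounds for conjunctions and for counterfactuals over these models. We then study the statement "had $A$ been the case, the coin would still have landed heads", for a fair coin independent of $A$. For one antecedent of probability $a$, its greatest prevision is $1/(1+a)$. For $M$ equiprobable antecedents forming a partition, the greatest value that can be guaranteed to all of them tends to $3/4$. For all antecedents of probability $a$ in an interval algebra, we compute the greatest guaranteed value exactly. Its maximum over $a$ is $2-\sqrt2\approx0.586$, and it tends to $1/2$ as $a\to0$.

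## 1. Introduction

The conditional event $C|A$ formalizes a conditional whose probability is $P(C|A)$. Sanfilippo, Pfeifer, Over and Gilio [18] extend this reading to conjoined and iterated conditionals, by means of conditional random quantities. Their conjunction satisfies *centering*, $(C|A)\wedge A=AC$, and the *biconditional identity* [18, Theorem 7]

$$(A|B)\wedge(B|A)=AB|(A\vee B). \tag{1}$$

They also propose $(C|A)|B$ as a starting point for modeling counterfactuals, where $B$ is a factual statement which excludes $A$. In [18, Section 8] they prove that

$$\mathbb P[(C|A)|B]=P(C|A)\quad\text{when } AB=\emptyset. \tag{2}$$

Some counterfactuals, however, are judged with hindsight. Suppose that a fair coin is tossed independently of whether you bet, and consider:

$$\text{If }\overbrace{\textit{you did not bet}}^{\overline A}\text{ and }\overbrace{\textit{it landed heads}}^{C},\text{ then }\overbrace{\textit{it would have landed heads}}^{C}\text{ if }\overbrace{\textit{you had bet}}^{A}. \tag{3}$$

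This is Morgenbesser's coin, and (3) is commonly regarded as certain ([5, 19, 20]; for a dissent see [12]). We call

$$\mu(C,A)=\mathbb P[(C|A)\,|\,(\overline AC)]$$

the *hindsight value* of $C$ under $A$. By (2) it equals $1/2$.

We ask how much larger this value can be if the conjunction is changed, while conditional probabilities and identity (1) are kept for all non-nested conditionals. The answer depends on how many antecedents one conjunction has to serve. For a fair coin, and antecedents independent of it, we obtain the following.

| Antecedents | Greatest hindsight value that can be guaranteed |
|---|---|
| One event of probability $a$ | $\dfrac1{1+a}$ |
| All cells of a partition into $M$ equiprobable events | tends to $\dfrac34$ as $M\to\infty$ |
| All events of probability $a$ in an interval algebra | $\dfrac12+\dfrac{\sqrt{a/(2-a)}-a}{2(1-a)}\le 2-\sqrt2$ |

The last row is our main result. We prove it for coins of any bias, with a corresponding formula, and a single model attains it for every $a$. Thus (2) can be improved uniformly, but only by a small amount, which vanishes for improbable antecedents. If (1) is weakened to centering, the value $1$ becomes attainable.

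The conjunction of [18] was developed in [10] and agrees, for positive probabilities, with those of van Fraassen [21] and McGee [16]. The known sharp bounds [10, 11, 18] keep this conjunction fixed and vary the probability assessment. We keep the assessment fixed and vary the conjunction. Kaufmann [14] and Bradley [3] allow the value of a conditional to depend on the facts when its antecedent is false. Our results measure how much of this dependence is compatible with (1). They differ from triviality results such as those in [13], since the probability of a conditional is prescribed here only when its antecedent and consequent are ordinary events.

Our framework is essentially that of the Boolean algebras of conditionals of Flaminio, Godo and Hosni [9], whose atoms are orderings. The canonical measure on these algebras gives the previsions of [18] (see [8]). From the theory of random orderings we borrow an inversion formula [2, 6] and a known exchange which preserves choice probabilities [7]. With equal weights, the orderings used below are the min-wise independent permutations of [4]. We are not aware of earlier bounds on hindsight of the kind given here.

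The paper is organized as follows. Section 2 defines the admissible models and represents them by random orderings. Section 3 gives the bounds for a single conjunction and a single counterfactual. Section 4 contains the main result. Section 5 treats partitions, and Section 6 concludes. An extension lemma needed for the sharpness of the bounds in Section 3 is proved in the Appendix.

## 2. Some preliminaries

### 2.1. Events and admissible models

Let $\mathcal A$ be an algebra of events with sure event $\Omega$. We write $AB$ for conjunction and $\overline A$ for negation. Throughout, $P$ is a finitely additive probability on $\mathcal A$, with $P(H)>0$ for every $H\ne\emptyset$. The atoms of a finite subalgebra are called its *constituents*.

**Definition 1.** An *admissible model* of $(\mathcal A,P)$ consists of a Boolean algebra, a finitely additive probability $\mathbb P$ on it, and an element $[E|H]$ of it for each $E,H\in\mathcal A$ with $H\neq\emptyset$, such that:

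- (M1) for each $H$, the map $E\mapsto[E|H]$ is a Boolean homomorphism, and $[H|H]$ is the top element;
- (M2) $\mathbb P([E|H])=P(E|H)$;
- (M3) $[A|B]\wedge[B|A]=[AB|A\vee B]$ for all $A,B\ne\emptyset$.

We identify $E$ with $[E|\Omega]$. The prevision of $(A|H)\wedge(B|K)$ in a model is $\mathbb P([A|H]\wedge[B|K])$. When $P(A|H)>0$, the prevision of an iterated conditional is given by the product formula, as in [18, Theorem 2]:

$$\mathbb P[(B|K)|(A|H)]=\frac{\mathbb P[(A|H)\wedge(B|K)]}{P(A|H)}.$$

In [17, 18] the indicator of $C|A$ takes the constant value $P(C|A)$ whenever $A$ is false, and this leads to (2). Definition 1 does not impose that constancy.

### 2.2. Random orderings

Let $\mathcal S$ be a finite set with positive weights $p_\omega$, and write $p(H)=\sum_{\omega\in H}p_\omega$. Given a linear ordering of $\mathcal S$, let $\min H$ be the first element of $H$. We call a random ordering a *Luce ordering* (after [15]) if

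$$\Pr(\min H=\omega)=\frac{p_\omega}{p(H)}\qquad\text{for all }\omega\in H\subseteq\mathcal S. \tag{4}$$

The restriction of a Luce ordering to a subset is again a Luce ordering. When $\mathcal S$ is a set of constituents, we take $p_\omega=P(\omega)$ and identify events with sets of constituents. The next lemma is a variant of the description of atoms in [9].

**Lemma 1.** *In an admissible model, the elements $[E|H]$ with $E,H$ in a finite subalgebra have the joint distribution of the events $(\min H\in E)$, for some Luce ordering of its constituents. Conversely, every Luce ordering of the constituents defines in this way an admissible model of the subalgebra.*

*Proof.* Fix an atom of the finite algebra generated by these elements. By (M1), for each $H\neq\emptyset$ there is a constituent $f(H)\in H$ such that the atom lies below $[E|H]$ exactly when $f(H)\in E$.

Suppose that $f(T)=\omega$ and $\omega\in S\subseteq T$. Apply (M3) to $A=S$ and $B=T\overline S\vee\omega$. Since $AB=\omega$ and $A\vee B=T$, the atom lies below $[B|A]$. Hence $f(S)\in AB$, that is, $f(S)=\omega$.

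Now put $\omega_1=f(\Omega)$, $\omega_2=f(\overline{\omega_1})$, $\omega_3=f(\overline{\omega_1}\,\overline{\omega_2})$, and so on. The property just proved gives $f(H)=\min H$ for this ordering. Choose the atom according to $\mathbb P$; then (M2) becomes (4).

For the converse, (M1) and (M2) are immediate. Moreover, $\min A\in B$ and $\min B\in A$ both hold exactly when $\min(A\vee B)\in AB$, which is (M3). ∎

The first constituent plays the role of the actual world. In particular, centering holds in every admissible model.

The *canonical ordering* sorts $\mathcal S$ by independent exponential arrival times with rates $p_\omega$. Equivalently, one draws elements independently, with probabilities proportional to the weights, and deletes repetitions. It satisfies (4). With $x=P(A|H)$ and $y=P(B|K)$, it assigns to $(A|H)\wedge(B|K)$ the prevision used in [18]:

$$z^\circ=\frac{P(AHBK)+xP(\overline HBK)+yP(AH\overline K)}{P(H\vee K)}. \tag{5}$$

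For a random ordering, let $q(S,\omega)$ be the probability that the set of predecessors of $\omega$ is exactly $S$. Let $q^\circ$ be this function for the canonical ordering.

**Lemma 2** ([2, 6]). *For a fixed $\omega$, condition (4) holds for all $H\ni\omega$ if and only if $q(\cdot,\omega)=q^\circ(\cdot,\omega)$. Consequently, for each $k$, the set of the first $k$ elements has the same distribution in all Luce orderings.*

*Proof.* We have $\Pr(\min H=\omega)=\sum_{S\subseteq\mathcal S\setminus H}q(S,\omega)$, and Möbius inversion recovers $q(\cdot,\omega)$ from these sums. A proper subset $S$ is an initial segment with probability $\sum_{\omega\notin S}q(S,\omega)$. ∎

**Lemma 3.**

*(i) If an element of positive weight is added to $\mathcal S$, then every Luce ordering of $\mathcal S$ is the restriction of a Luce ordering of the larger set.*

*(ii) For every admissible model of a finite subalgebra of $\mathcal A$, there is an admissible model of $\mathcal A$ which gives the same joint distribution to the conditional events of that subalgebra.*

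The proof is given in the Appendix.

## 3. Lower and upper bounds for a single inference

### 3.1. The general case: $(A|H)\wedge(B|K)$

Given $H,K\ne\emptyset$, put $x=P(A|H)$, $y=P(B|K)$, and

$$E_1=AH\overline K,\qquad E_0=\overline AH\overline K,\qquad F_1=\overline HBK,\qquad F_0=\overline H\,\overline BK.$$

Define

$$\begin{aligned}
u&=P(E_1|H\vee K)\,P(E_0|E_0\vee K), & v&=P(E_0|H\vee K)\,P(E_1|E_1\vee K),\\
u'&=P(F_1|H\vee K)\,P(F_0|F_0\vee H), & v'&=P(F_0|H\vee K)\,P(F_1|F_1\vee H).
\end{aligned}$$

**Theorem 1.** *A number $z$ is the prevision of $(A|H)\wedge(B|K)$ in some admissible model of $(\mathcal A,P)$ if and only if $z\in[z',z'']$, where*

$$\begin{aligned}
z'&=z^\circ-\min\{uy,\,v(1-y)\}-\min\{u'x,\,v'(1-x)\},\\
z''&=z^\circ+\min\{u(1-y),\,vy\}+\min\{u'(1-x),\,v'x\}.
\end{aligned}$$

*Proof.* Consider the constituents generated by $H,K,AH,BK$, and restrict the ordering of Lemma 1 to those contained in $H\vee K$. The event $(\min H\in A,\ \min K\in B)$ occurs exactly when the restricted ordering begins in one of the following ways:

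1. with $AHBK$;
2. with $E_1$, followed by a constituent of $BK$;
3. with $F_1$, followed by a constituent of $AH$;
4. with $E_1,E_0$, followed by a constituent of $BK$;
5. with $F_1,F_0$, followed by a constituent of $AH$.

The probabilities of cases 1–3 are sums of values of $q$, so they are canonical by Lemma 2. Write the probabilities of cases 4 and 5 as $uy+\delta$ and $u'x+\delta'$. In the canonical ordering $\delta=\delta'=0$, so in general $z=z^\circ+\delta+\delta'$.

If $E_1$ or $E_0$ is impossible, then $u=v=\delta=0$. Otherwise, by Lemma 2, the ordering begins with $E_1,E_0$ with probability $u$, and with $E_0,E_1$ with probability $v$. In both cases the third constituent lies in $K$. Also by Lemma 2, the probability that the first two constituents form the set $\{E_0,E_1\}$ and the third lies in $BK$ is $(u+v)y$. We therefore have the following probabilities.

| First two constituents | Third in $BK$ | Third in $\overline BK$ |
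|---|---|---|
| $E_1,E_0$ | $uy+\delta$ | $u(1-y)-\delta$ |
| $E_0,E_1$ | $vy-\delta$ | $v(1-y)+\delta$ |

The entries are nonnegative exactly when

$$-\min\{uy,v(1-y)\}\le\delta\le\min\{u(1-y),vy\}.$$

The symmetric argument bounds $\delta'$. This proves necessity.

Conversely, take any $\delta,\delta'$ within these bounds, and start from the canonical ordering. Whenever its first two constituents form the set $\{E_0,E_1\}$, draw their relative order again, using the conditional probabilities in the column of the table selected by the third constituent. Leave all other positions unchanged. The row sums remain $u$ and $v$, so no value of $q$ changes.

Perform the analogous operation for $\{F_0,F_1\}$, which concerns a disjoint event. By Lemma 2 the result is a Luce ordering. Insert $\overline H\,\overline K$, if it is possible, by Lemma 3(i). Then extend the model to $\mathcal A$ by Lemma 3(ii). ∎

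When $x>0$, the attainable previsions of $(B|K)|(A|H)$ therefore form the interval $[z'/x,z''/x]$.

### 3.2. The case of counterfactuals

**Theorem 2.** *Let $A,B\ne\emptyset$, $AB=\emptyset$ and $y=P(C|A)$. A number $\mu$ is the prevision of $(C|A)|B$ in some admissible model if and only if $\mu\in[\mu',\mu'']$, where*

$$\mu'=\max\left\{yP(A|\overline B),\ 1-\frac{1-y}{P(A\vee B)}\right\},\qquad
\mu''=\min\left\{1-(1-y)P(A|\overline B),\ \frac{y}{P(A\vee B)}\right\}.$$

*Proof.* Put $a=P(A)$, $b=P(B)$ and $r=1-a-b$. Apply Theorem 1 to $B|\Omega$ and $C|A$. Here

$$z^\circ=by,\qquad u=\frac{br}{a+r},\qquad v=\frac{br}{a+b},\qquad u'=v'=0.$$

Dividing by $b$ gives

$$y-\min\left\{\frac{ry}{a+r},\frac{r(1-y)}{a+b}\right\}\le\mu\le y+\min\left\{\frac{r(1-y)}{a+r},\frac{ry}{a+b}\right\}.$$

These are the stated bounds, because $P(A|\overline B)=a/(a+r)$ and $P(A\vee B)=a+b$. ∎

**Remark 1.** For $B=\overline A$ both bounds equal $y$. Thus $\mathbb P[(C|A)|\overline A]=P(C|A)$ holds in every admissible model.

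Now let $C$ be independent of $A$, with $P(C)=1/2$ and $0<a<1$, and take $B=\overline AC$. Then $\mu''=1/(1+a)$. This is the first row of the table in the Introduction.

The bound $1/(1+a)$ is close to $1$ for an improbable antecedent. Such a value cannot be attained for many coins together.

**Theorem 3.** *Let $A,C_1,\dots,C_n$ be stochastically independent, with $P(A)=a\in(0,1)$ and $P(C_i)=1/2$. In every admissible model,*

$$\sum_{i=1}^n\left(\mu(C_i,A)-\tfrac12\right)^2\le\tfrac12\ln\frac1a .$$

*Proof.* Let $W,W'\in\{0,1\}^n$ be the vectors of truth values of the $C_i$ and of the $[C_i|A]$, respectively. All probabilities in this proof are conditional on $\overline A$.

The vector $W$ is uniform. Theorem 2 gives $\Pr(W'=w'\mid W=w)\le2^{-n}/a$ for all $w,w'$. Hence the vector $Z$ with coordinates $Z_i=\mathbf 1(W_i=W_i')$ takes each value with probability at most $2^{-n}/a$. Its entropy is therefore at least $n\ln2-\ln(1/a)$.

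By Remark 1, $W_i'$ is fair, as is $W_i$. It follows that $\Pr(Z_i=1)=\mu(C_i,A)$. By Pinsker's inequality, the entropy of $Z_i$ is at most $\ln2-2(\mu(C_i,A)-\frac12)^2$. Subadditivity of entropy gives the result. ∎

## 4. Hindsight for all antecedents of a given probability

We now keep one fact $C$, with $P(C)=y\in(0,1)$, and let the antecedent vary.

Let $\Omega=[0,1)\times\{0,1\}$, and let $C$ be the event that the second coordinate is $1$. Let $\mathcal D$ be the algebra of events which say that the first coordinate lies in a finite union of intervals $[r,r')$. In this section $\mathcal A$ is generated by $\mathcal D$ and $C$, and $P$ is the product of Lebesgue measure and the Bernoulli distribution with parameter $y$. Every event in $\mathcal D$ is independent of $C$.

Let $F_k$ be the binomial distribution function with parameters $k$ and $y$. Its quantile function is $Q_k(r)=\min\{i:F_k(i)\ge r\}$, for $0<r<1$. For $0<a<1$ define

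$$m_k=\frac1y\int_{1-y}^1Q_k(r)\,dr,\qquad h(a,y)=\sum_{k\ge2}a^2(1-a)^{k-2}(m_k-1). \tag{6}$$

Thus $m_k$ is the mean of the upper fraction $y$ of the binomial distribution, and $1\le m_k\le k$. We abbreviate $s=1-a$.

### 4.1. An optimal model

**Theorem 4.** *There is an admissible model of $(\mathcal A,P)$ in which $\mu(C,A)=h(P(A),y)$ for every $A\in\mathcal D$ with $0<P(A)<1$.*

*Proof.* We use the standard quantile coupling. Let $U$ be uniform on $(0,1)$, and put

$$N_0=0,\qquad N_k=Q_k(U),\qquad \xi_k=N_k-N_{k-1}.$$

Each $N_k$ is binomial, and $N_k=i$ exactly when $U\in(F_k(i-1),F_k(i)]$. We have

$$F_{k+1}(i)=(1-y)F_k(i)+yF_k(i-1).$$

This point divides the interval into a lower part of relative length $1-y$ and an upper part of relative length $y$. Since $F_{k+1}(i-1)\le F_k(i-1)$ and $F_{k+1}(i+1)\ge F_k(i)$, we have $N_{k+1}=i$ on the lower part and $N_{k+1}=i+1$ on the upper part. Therefore

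$$\xi_{k+1}\text{ is Bernoulli with parameter }y\text{ and is independent of }N_k. \tag{7}$$

It need not be independent of $\xi_1$.

Let $T_1,T_2,\dots$ be independent and uniform on $[0,1)$, and independent of $U$. Put $X_k=(T_k,\xi_k)$. Define $[E|H]$, modulo null sets, as the event that the first $X_k$ which belongs to $H$ also belongs to $E$.

For $i=0,1$, let $\gamma_i$ and $e_i$ be the Lebesgue measures of $\{t:(t,i)\notin H\}$ and $\{t:(t,i)\in EH\}$, respectively. Conditioning on $U$, and then using (7), we obtain

$$\Pr(X_1,\dots,X_k\notin H,\ X_{k+1}\in EH)
=\mathbb E\big[\gamma_1^{N_k}\gamma_0^{k-N_k}e_{\xi_{k+1}}\big]
=(1-P(H))^kP(EH).$$

Summing over $k\ge0$ proves (M2). The case $E=\Omega$ shows that $H$ is visited almost surely, which gives (M1). Condition (M3) follows as in Lemma 1.

Let $A\in\mathcal D$ have probability $a$. The first index $k$ with $X_k\in A$ is geometric and independent of $U$. Since $P(\overline AC)=sy$, we get

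$$\mu(C,A)=\frac1y\sum_{k\ge2}as^{k-2}\,\mathbb E[\xi_1\xi_k]
=\frac1y\sum_{l\ge2}a^2s^{l-2}\,\mathbb E[\xi_1(N_l-1)]. \tag{8}$$

The second equality uses $as^{k-2}=\sum_{l\ge k}a^2s^{l-2}$. Finally, $\xi_1=\mathbf 1(U>1-y)$, so $\mathbb E[\xi_1(N_l-1)]=y(m_l-1)$. ∎

### 4.2. The matching upper bound

No model can give appreciably more than $h(a,y)$, except to an exponentially small proportion of the antecedents in a fine partition.

**Theorem 5.** *Fix $a,y\in(0,1)$.*

*(i) For every $\varepsilon>0$ there are $c>0$ and $M_0$ with the following property. Let $M\geq M_0$, and let $D_1,\dots,D_M$ be a partition into equiprobable cells, independent of an event $C$ of probability $y$. In every admissible model of the algebra which they generate together with $C$, the proportion of unions $A$ of $\lfloor aM\rfloor$ cells with $\mu(C,A)>h(a,y)+\varepsilon$ is at most $e^{-cM}$.*

*(ii) In every admissible model of $(\mathcal A,P)$,*

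$$\inf\{\mu(C,A):A\in\mathcal D,\ P(A)=a\}\le h(a,y).$$

*Proof.* Put $\Phi(A)=\mathbb P([C|A]\wedge\overline AC)$. We first show that, for $A,A'\ne\emptyset$,

$$|\Phi(A)-\Phi(A')|\le1-P(AA'|A\vee A'). \tag{9}$$

Use Lemma 1, and suppose that $\min(A\vee A')\in AA'$. Then $\min A=\min A'$, and the first constituent of the ordering belongs to both events or to neither. So the events defining $\Phi(A)$ and $\Phi(A')$ have the same truth value. This proves (9).

*(i)* Let $\omega_1,\omega_2,\dots$ be the Luce ordering of the $2M$ constituents. Put $\xi_k=\mathbf 1(\omega_k\in C)$ and $N_k=\xi_1+\dots+\xi_k$. Fix $L\ge2$. Below, $o(1)$ refers to $M\to\infty$ with $a,y,L$ fixed, and is uniform over all models.

Let $G$ be the event that $\omega_1,\dots,\omega_L$ lie in distinct cells. Both $G$ and $N_k$ depend only on unordered initial segments. By Lemma 2, their individual distributions can be computed in the canonical ordering. There, $L$ independent draws fall in distinct cells with probability at least $1-L^2/M$, and in that case they are the first $L$ constituents. Hence $\Pr(G)=1-o(1)$. Likewise, for $k\le L$, the distribution of $N_k$ is within $o(1)$ of the binomial distribution in total variation.

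Fix $l\le L$ and put $d=Q_l(1-y)$. We have $\xi_1N_l\le d\xi_1+(N_l-d)^+$ and $\mathbb E\xi_1=y$. Therefore

$$\mathbb E[\xi_1N_l]\le dy+\int_0^1(Q_l(r)-d)^+dr+o(1)=ym_l+o(1). \tag{10}$$

Choose $A$ uniformly among the unions of $j=\lfloor aM\rfloor$ cells, independently of the ordering. Given any ordering in $G$, the probability that $\min A=\omega_k$ is $as^{k-1}+o(1)$ for $k\le L$. The probability that none of the first $L$ constituents belongs to $A$ is $s^L+o(1)$. Averaging over $A$ gives

$$\mathbb E_A\Phi(A)\le\sum_{k=2}^Las^{k-1}\,\mathbb E[\xi_1\xi_k]+s^L+o(1).$$

Substitute $as^{k-1}=\sum_{l=k}^La^2s^{l-1}+as^L$ and apply (10). We obtain

$$\begin{aligned}
\mathbb E_A\Phi(A)&\le\sum_{l=2}^La^2s^{l-1}\,\mathbb E[\xi_1(N_l-1)]+(1+La)s^L+o(1)\\
&\le sy\,h(a,y)+(1+La)s^L+o(1).
\end{aligned}$$

Put $\eta=sy\varepsilon/2$. Choosing first $L$ and then $M$ large gives $\mathbb E_A\Phi(A)\le sy\,h(a,y)+\eta$.

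By (9), exchanging one cell of $A$ for another changes $\Phi(A)$ by at most $2/(j+1)$. Reveal the $j$ cells of $A$ one at a time. For two possible values of the next cell, the transposition of these values matches their completions. Matched unions either coincide or differ by one exchange. So the martingale of conditional expectations of $\Phi(A)$ has $j$ increments, each of absolute value at most $2/(j+1)$.

Azuma's inequality [1] states that a martingale with $j$ increments bounded by $b$ exceeds its initial value by $\eta$ with probability at most $\exp(-\eta^2/(2jb^2))$. Thus

$$\Pr\nolimits_A\big(\Phi(A)>sy\,h(a,y)+2\eta\big)\le\exp(-\eta^2j/8).$$

Since $P(\overline AC)=(1-j/M)y\ge sy$, assertion (i) follows.

*(ii)* Apply (i) to the partition of $[0,1)$ into $M$ equal intervals. For large $M$ there is a union $A$ of $\lfloor aM\rfloor$ of them with $\mu(C,A)\le h(a,y)+\varepsilon$. Enlarge it to some $A'\in\mathcal D$ of probability exactly $a$. By (9), $|\Phi(A')-\Phi(A)|\le1/(aM)$. Hence $\mu(C,A')\le h(a,y)+\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. ∎

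### 4.3. The value of the optimum

**Theorem 6.** *For $a,y\in(0,1)$,*

$$\max_{\text{admissible models}}\ \ \inf_{A\in\mathcal D,\ P(A)=a}\mu(C,A)=h(a,y),
\qquad y\le h(a,y)\le y+(1-y)\sqrt a .$$

*For a fair coin,*

$$h(a,\tfrac12)=\frac12+\frac{\sqrt{a/(2-a)}-a}{2(1-a)}\le2-\sqrt2,$$

*with equality in the last inequality exactly when $a=1-1/\sqrt2$.*

*Proof.* The first equality combines Theorems 4 and 5. Replacing the $\xi_k$ in the proof of Theorem 4 by independent Bernoulli variables gives an admissible model with $\mu(C,A)=y$. Hence $h(a,y)\ge y$.

Return to the variables of Theorem 4. The Cauchy–Schwarz inequality gives

$$m_k-ky=\frac{\operatorname{Cov}(\xi_1,N_k)}y\le(1-y)\sqrt k .$$

It follows that

$$m_k-1-(k-1)y\le(1-y)(\sqrt k-1)\le(1-y)\sqrt{k-1}.$$

Let $J$ be geometric, with $\Pr(J=i)=as^{i-1}$ for $i\ge1$. Then $\mathbb EJ=1/a$, and (6) yields

$$h(a,y)-y\le(1-y)\,a\,\mathbb E\sqrt J\le(1-y)\sqrt a .$$

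Now let $y=1/2$, and put $R_k=2N_k-k$. By symmetry of the binomial distribution, $R_k\ge0$ when $U>1/2$, and $R_k\le0$ when $U<1/2$. Therefore $m_k=(k+\mathbb E|R_k|)/2$. By (7), $\mathbb E|R_k|-\mathbb E|R_{k-1}|=\Pr(R_{k-1}=0)$. Summation by parts in (6) gives

$$h(a,\tfrac12)=\sum_{k\ge2}as^{k-2}(m_k-m_{k-1})
=\frac12+\frac a{2s}\sum_{i\ge1}\binom{2i}i\frac{s^{2i}}{4^i}
=\frac12+\frac a{2s}\left(\frac1{\sqrt{1-s^2}}-1\right).$$

This is the stated formula. With $t=\sqrt{a/(2-a)}$ it becomes

$$h(a,\tfrac12)=\frac12+\frac{t(1-t)}{2(1+t)}=2-\frac{1+t}2-\frac1{1+t}\le2-\sqrt2 .$$

Equality holds exactly when $1+t=\sqrt2$, that is, when $a=1-1/\sqrt2$. ∎

**Remark 2.** Identity (1) cannot be weakened to centering in these bounds. Draw an actual point $X=(T,\xi)$ from $P$, and select a point $f(H)\in H$ for each $H\neq\emptyset$ as follows.

- If $X\in H$, put $f(H)=X$.
- If $X\notin H$ and $H\in\mathcal D$, keep $\xi$ and draw a new first coordinate uniformly from $H$.
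- In all other cases, draw $f(H)$ independently from $P(\cdot|H)$.

Each $f(H)$ has distribution $P(\cdot|H)$. The events $[E|H]=(f(H)\in E)$ therefore satisfy (M1), (M2) and centering. They give $\mu(C,A)=1$ for every $A\in\mathcal D$ with $0<P(A)<1$.

## 5. Hindsight for the cells of a partition

An agent may be concerned only with a list of mutually exclusive alternatives. We examine this intermediate case for a fair coin.

Let $D_1,\dots,D_M$, with $M\ge2$, be a partition into equiprobable cells, independent of $C$, where $P(C)=1/2$. Let $\lambda_M$ be the maximum of $\min_t\mu(C,D_t)$ over the admissible models of the generated algebra. For any one cell, Remark 1 permits the value $M/(M+1)$.

**Theorem 7.** *We have $\lambda_M\le\frac34+\frac1{\sqrt M}$ and $\lim_{M\to\infty}\lambda_M=\frac34$.*

*Proof.* Give a constituent the sign $+1$ if it belongs to $C$, and $-1$ otherwise. In a Luce ordering, let $\sigma$ be the sign of the first constituent, and let $Y_t$ be the sign of $\min D_t$.

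On $D_t$ these signs agree. Given $\overline{D_t}$, both are fair, by Remark 1. Hence

$$\mathbb E[\sigma Y_t]=\frac1M+\Big(1-\frac1M\Big)\big(2\mu(C,D_t)-1\big). \tag{11}$$

*Upper bound.* By Lemma 2, the set $S$ of the first $M$ constituents is uniform among the $M$-element subsets of the $2M$ constituents. Let $\Delta$ be the sum of the signs in $S$. Two distinct constituents drawn at random have expected sign product $-1/(2M-1)$. Thus

$$\mathbb E\Delta^2=M-\frac{M(M-1)}{2M-1}=\frac{M^2}{2M-1}.$$

Call a cell *split* if exactly one of its constituents belongs to $S$. For a split cell, $Y_t$ is the sign of that constituent. Every other cell contributes zero to $\Delta$. So $\Delta$ is the sum of the $Y_t$ over the split cells. A cell fails to be split with probability $(M-1)/(2M-1)$. Therefore

$$\sum_t\mathbb E[\sigma Y_t]\le\mathbb E\Big|\sum_tY_t\Big|\le\frac{M(M-1)}{2M-1}+\frac M{\sqrt{2M-1}} .$$

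Let $\overline\mu$ be the average of the values $\mu(C,D_t)$. By (11),

$$2\overline\mu-1\le\frac M{2M-1}-\frac1{M-1}+\frac M{(M-1)\sqrt{2M-1}}\le\frac12+\frac2{\sqrt M}.$$

*Lower bound.* We first construct a pair of times $(\alpha,\beta)$ in $(0,1)^2$.

- With probability $1/2$, choose one of the two halves of $(0,1)$ at random and draw two independent uniform points in it. Let $\alpha$ be the smaller and $\beta$ the larger.
- Otherwise draw $r$ uniformly from $(0,1/2)$. Put $(\alpha,\beta)=(r,1-r)$ with probability $2r$, and $(\alpha,\beta)=(1-r,r)$ with probability $1-2r$.

Adding the contributions of the two cases gives the following densities at $r$.

| | $r<1/2$ | $r>1/2$ |
|---|---|---|
| $\alpha$ | $(1-2r)+2r$ | $(2-2r)+(2r-1)$ |
| $\beta$ | $2r+(1-2r)$ | $(2r-1)+(2-2r)$ |
| $\min\{\alpha,\beta\}$ | $(1-2r)+1$ | $2-2r$ |

Thus $\alpha$ and $\beta$ are uniform, and $\Pr(\min\{\alpha,\beta\}>r)=(1-r)^2$. However, $\Pr(\alpha<\beta)=\frac12+\frac14=\frac34$.

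Take a fair sign $\theta$ and, independently, independent copies $(\alpha_t,\beta_t)$ of this pair. In the cell $D_t$, give time $\alpha_t$ to the constituent of sign $\theta$, and time $\beta_t$ to the other. Order all constituents by time. Then $\mathbb E[\theta Y_t]=1/2$.

Let $H$ be a set of $|H|$ constituents, and let $\omega\in H$. We claim that

$$\Pr(\min H=\omega,\ \text{time of }\omega\in dr)=(1-r)^{|H|-1}dr. \tag{12}$$

Suppose that $n$ constituents of $H$ lie outside the cell of $\omega$. For either value of $\theta$, all of them have times greater than $r$ with probability $(1-r)^n$, independently of the times in the cell of $\omega$.

If the other constituent of that cell is not in $H$, then (12) follows because the time of $\omega$ is uniform. If it is in $H$, then averaging over $\theta$ makes the two times exchangeable. The density that $\omega$ comes first in its cell, at time $r$, is then half the density of $\min\{\alpha,\beta\}$, namely $1-r$. This proves (12).

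It remains to make the first sign agree with $\theta$. Fix $\varepsilon\in(0,1)$, and let $S$ now be the set of constituents with time less than $\varepsilon$. For either value of $\theta$, the constituents belong to $S$ independently, each with probability $\varepsilon$. This follows from the uniform marginals and from $\Pr(\alpha>\varepsilon,\beta>\varepsilon)=(1-\varepsilon)^2$. In particular, $S$ is independent of $\theta$.

If $S\ne\emptyset$, let $\rho$ be its proportion of positive signs. Using $(S,\theta)$ and further independent randomization, choose a sign $\sigma$ such that

$$\Pr(\sigma=+1\mid S)=\rho,\qquad \Pr(\sigma\ne\theta\mid S)=|\rho-\tfrac12|.$$

Put first a uniformly chosen member of $S$ with sign $\sigma$. Follow it by the other members of $S$ in uniformly random order, and leave the rest of the ordering unchanged. Conditionally on $S$ alone, the new ordering of $S$ is uniform.

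We check (4). The probability of $(\min H=\omega,\ H\cap S\neq\emptyset)$ is the same for all $\omega\in H$, by symmetry. The probability of $(\min H=\omega,\ H\cap S=\emptyset)$ has not changed, and by (12) it equals $\int_\varepsilon^1(1-r)^{|H|-1}dr$. Hence the new ordering is a Luce ordering.

The sign $Y_t$ can have changed only if both constituents of $D_t$ belong to $S$, which has probability $\varepsilon^2$. By the law of large numbers, with probability tending to $1$ the set $S$ is nonempty and $\sigma=\theta$. Therefore $\mathbb E[\sigma Y_t]\ge\frac12-2\varepsilon^2-o(1)$, uniformly in $t$. By (11), $\liminf_M\lambda_M\ge\frac34-\varepsilon^2$. Letting $\varepsilon\to0$ completes the proof. ∎

## 6. Conclusions

We have determined the exact range of previsions of a conjunction, and of a counterfactual given the facts, over the Boolean models which preserve conditional probabilities and the biconditional identity. These conditions do not force identity (2), even on an atomless algebra.

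They do leave little room for hindsight. For a fair coin independent of the antecedents, the best guarantee tends to $3/4$ on large equiprobable partitions. On all events of a given probability in an interval algebra it is at most $2-\sqrt2$. For a coin of any bias $y$, the best guarantee in the latter setting exceeds the value $y$ given by [18] by at most $(1-y)\sqrt a$.

Our bounds assume a strictly positive probability, and they use (M2) and (M3) for all ordinary antecedents, including disjunctions such as $A\vee\overline C$. Under this assumption on the probability, a Boolean theory which makes (3) certain must restrict one of these two principles.

## Appendix. Some technical aspects on extensions

We prove Lemma 3. For a proper subset $S$ of $\mathcal S$, let $\nu_S$ be the probability distribution on $(0,\infty)$ with density proportional to

$$e^{-t\,p(\mathcal S)}\prod_{\eta\in S}(e^{p_\eta t}-1).$$

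In the canonical ordering, $\nu_S$ is the conditional distribution of the arrival time of $\omega\notin S$, given that its set of predecessors is $S$. It does not depend on $\omega$.

Adding an element to $S$ multiplies the density by an increasing function of $t$. Two increasing functions of a real random variable are nonnegatively correlated. Hence, for every bounded increasing $\varphi$,

$$\int\varphi\,d\nu_S\ \text{ is nondecreasing in the proper subset } S. \tag{A.1}$$

Fix a Luce ordering of $\mathcal S$, and an independent variable $U$ uniform on $(0,1)$.

### A.1. Adding an element

Let the new element $o$ have weight $p$. Put

$$g(S)=\int(1-e^{-pt})\,d\nu_S(t)\quad(S\ne\mathcal S),\qquad g(\mathcal S)=1.$$

By (A.1), $g$ is nondecreasing. Insert $o$ immediately after the shortest initial segment $S$, possibly empty, with $U\le g(S)$.

Given that an old element $\omega$ had the set of predecessors $S$, it is now preceded by $o$ with probability $g(S)$. This is also the conditional probability in the canonical ordering of the larger set. By Lemma 2, the new ordering has $q(\cdot,\omega)=q^\circ(\cdot,\omega)$ for every old $\omega$, so (4) holds for these elements. It then holds for $o$ as well, since the probabilities for each $H$ sum to $1$. This proves (i).

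### A.2. Splitting a constituent

Let $c$ be split into $c_1,c_2$, with positive weights $p_1+p_2=p_c$. In the canonical ordering, given that at least one of them has arrived by time $t$, the probability that only $c_i$ has arrived is

$$\varphi_i(t)=\frac{e^{p_it}-1}{e^{p_ct}-1}.$$

This function decreases from $p_i/p_c$. Indeed, its logarithmic derivative is

$$\frac{p_i}{1-e^{-p_it}}-\frac{p_c}{1-e^{-p_ct}},$$

which is negative because $r/(1-e^{-r})$ is increasing in $r$.

For $c\in S\ne\mathcal S$ put $g_i(S)=\int\varphi_i\,d\nu_S$, and put $g_i(\mathcal S)=0$. By (A.1), $g_i$ is nonincreasing, and $g_i\le p_i/p_c$.

Choose independently an index $I$ with $\Pr(I=i)=p_i/p_c$, and replace $c$ by $c_I$. Insert the other part immediately after the shortest old initial segment $S\ni c$ for which $U\ge g_I(S)p_c/p_I$. The old ordering is recovered by placing $c$ at the first of its two parts.

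Let $\omega\ne c$ be an old element with set of predecessors $S\ni c$. Conditionally on this, only $c_i$ precedes $\omega$ with probability $g_i(S)$, and both parts precede it with probability $1-g_1(S)-g_2(S)$. These are the canonical conditional probabilities. If $c\notin S$, then neither part precedes $\omega$. By Lemma 2, (4) holds for every $\omega\notin\{c_1,c_2\}$.

If $H$ contains exactly one of $c_1,c_2$, then (4) for that part follows by summing to $1$. If $H$ contains both, then $\min H=c_i$ exactly when the old minimum is $c$ and $I=i$. This has probability

$$\frac{p_c}{p(H)}\cdot\frac{p_i}{p_c}=\frac{p_i}{p(H)}.$$

Thus the new ordering is a Luce ordering. Repeated splitting proves (ii) when $\mathcal A$ is finite.

### A.3. Infinite algebras

Consider all assignments of truth values to the symbols $E|H$, with the algebra of sets that depend on finitely many coordinates. The finitely additive probabilities on this algebra form a compact space under pointwise convergence.

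For each finite subalgebra $\mathcal A'$ containing the given one, consider the probabilities whose marginal on the symbols from $\mathcal A'$ comes from an admissible model extending the given model. This set is nonempty by Section A.2. It is closed, because the permitted marginals form a polytope by Lemma 1.

These sets decrease as $\mathcal A'$ grows, so they have the finite intersection property. Take a probability in their intersection and pass to the quotient by its null sets. Each instance of (M1)–(M3) involves finitely many events, so it holds in the quotient. This proves (ii). ∎
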